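\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{\textbf{Remark}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE \bf Exact Limits of Detection and Consensus Under Cyber Attacks on the Links of Synchronous Directed Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which attacks on the communication links of a directed multi-agent system (MAS) can be detected or defeated when the protocol and the detectors may be designed freely. The agents are fault-free, deterministic, and synchronous, and the adversary knows the entire design. For every digraph with a spanning tree and every family of attackable link sets, necessary and sufficient conditions are given for four goals: detection by some agent, detection by every misled agent, asymptotic consensus, and finite-time consensus. The consensus value must lie between the smallest and the largest input. Asymptotic consensus is possible unless one kind of quasi-covert attack exists, even if the attacked links change in every round. When at most $f$ directed links are attacked per round, the condition is that no two disjoint nonempty sets of agents have at most $2f$ incoming links each and at most $3f$ in total. This can be tested in polynomial time. Moreover, one explicit polynomial-time protocol succeeds on every graph that passes the test, although each agent knows only $f$, the network size, and its own and its neighbors' labels. On a bidirectional network with edge connectivity $\lambda$, the four goals are attainable against such switching attacks exactly when $f<2\lambda$, $f<\lambda$, $f<2\lambda/3$, and $f<\lambda/2$, respectively.
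\end{abstract}

\section{Introduction}
Consensus in multi-agent systems (MAS) depends on messages that an adversary may be able to replace. In \cite{source}, such attacks were analyzed for an observer-based protocol on a directed graph. It was shown there that an attack on a root can go unnoticed, whereas an attack on other agents is seen by the healthy agents that listen to them. A \emph{quasi-covert} attack removes this evidence by simulating the victims. The detector proposed against it relies on parameters that are hidden from the adversary. This leaves a basic question open: which link attacks exploit a particular design, and which ones defeat every design?

For compromised \emph{agents}, much is known. Linear iterations are treated in \cite{SH,PBB} and local filtering in \cite{LZKS}. Tight conditions over all algorithms on directed graphs are given in \cite{TV12,STV,VT26}. It was observed in \cite{TV12} that consensus may be possible across a cut that supports no reliable transmission. A connectivity threshold $\lfloor 3f/2\rfloor+1$ appears in \cite{KNV} for faulty agents that must broadcast.

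For compromised \emph{links} that may change in every round, Santoro and Widmayer \cite{SW} studied finite-time agreement on undirected graphs. Their sufficient condition involves the edge connectivity and their necessary condition involves the degree, and the two do not match. Exact conditions are known when messages can only be lost \cite{GP}. When messages can be forged, Tseng and Vaidya \cite{TV14} found the tight condition for approximate consensus within a restricted class of iterative algorithms. Complete graphs are studied in \cite{GAB}, and a sufficient two-hop redundancy condition is used for distributed learning in \cite{LP}. To our knowledge, no tight condition was known that covers forged messages on switching links, all digraphs, and all protocols.

This paper makes three contributions, all for synchronous deterministic protocols that are known to the adversary. First, Theorem~\ref{th:main} gives exact graph conditions for two levels of detection and two levels of consensus, for an arbitrary family of attackable link sets. A two-sided version of the quasi-covert attack turns out to be the only obstruction to asymptotic consensus. Switching the attacked links gives the adversary no additional power against this goal, although it does against finite-time consensus. The finite-time condition closes the gap of \cite{SW} for unanimous agreement under Byzantine link faults. Second, for at most $f$ attacked links per round, Theorem~\ref{th:test} shows that the condition for asymptotic consensus can be tested in polynomial time. In contrast, the robustness conditions used for local filtering are coNP-complete \cite{ZFS}. Third, for the same adversary, Theorem~\ref{th:protocol} gives one explicit polynomial-time protocol that reaches asymptotic consensus whenever any protocol can. It is built from a rank-based detector that needs neither secret parameters nor a map of the network.

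\section{Preliminaries}

\subsection{Graph Theory}
Let $\mathcal{G}=(\V,\mathcal{E})$ be a digraph without loops or parallel links, where $\V=\{1,\dots,N\}$ and $N\ge2$. The link $(j,i)$ carries messages from $j$ to $i$, and it is distinct from $(i,j)$. Let $\mathcal{N}_i=\{j:(j,i)\in\mathcal{E}\}$ and $d_i=|\mathcal{N}_i|$. For $S\subseteq\V$, let $\delta(S)$ be the set of links that enter $S$ from outside, and let $d(S)=|\delta(S)|$. Spanning trees are directed away from their roots. The set of all roots of spanning trees is denoted by $V_\text{r}$. No link enters $V_\text{r}$.

\begin{assumption}\label{as:tree}
The graph $\mathcal{G}$ has a spanning tree.
\end{assumption}

For $P\neq\emptyset$ and $i\notin P$, Menger's theorem states that the maximum number of link-disjoint paths from $P$ to $i$ is $\min\{d(S): i\in S\subseteq\V\setminus P\}$.

\begin{lem}[\cite{Frank}; see {\cite[Ch.~53]{Schrijver}}]\label{lem:frank}
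A digraph has $k$ link-disjoint spanning trees, with unrestricted roots, if and only if $\sum_{a=1}^{q}d(S_a)\ge k(q-1)$ for all disjoint nonempty sets $S_1,\dots,S_q$. Such trees can be found, or shown not to exist, in polynomial time.
\end{lem}

\subsection{Polynomials}
The following Wronskian count is standard \cite{GK}.

\begin{lem}\label{lem:wr}
Let $\mathbb{K}$ be a prime field with more than $D$ elements. Let $g_1,\dots,g_w\in\mathbb{K}[X]$ be linearly independent and of degree less than $D$, and let $m\ge w$. Suppose that, for each of $M$ distinct points $\alpha\in\mathbb{K}$, their span contains a nonzero multiple of $(X-\alpha)^m$. Then $M(m-w)\le\sum_a\deg g_a$.
\end{lem}

\begin{proof}
The Wronskian $\det[g_a^{(b)}]$, with $1\le a\le w$ and $0\le b<w$, has degree at most $\sum_a\deg g_a$. A change of basis multiplies it by a nonzero constant. For a monic basis with degrees $n_1<\dots<n_w$, its coefficient of degree $\sum_a n_a-\binom w2$ is $\prod_{a<b}(n_b-n_a)\ne0$. Hence, it is not the zero polynomial. A basis that contains a multiple of $(X-\alpha)^m$ shows that it is divisible by $(X-\alpha)^{m-w}$. Counting its roots gives the claim.
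\end{proof}

\subsection{Model of MAS and Protocols}
Agent $i$ has an input $\xi_i\in\mathbb{R}$, such as a coordinate of its initial state. Linear agent dynamics are treated in Section~\ref{s:lti}. Communication takes place in synchronous rounds $t=1,2,\dots$, and in each round one message is sent on each link. Silence counts as a message, so event-triggered rules that are evaluated at the sampling times are included.

The \emph{view} of an agent after round $t$ consists of its input and of everything delivered on each of its incoming links up to that round. A \emph{configuration} is the list of all views after some round. A \emph{protocol} specifies, as arbitrary deterministic functions of the view, the messages of the agent, its current value $v_i(t)$, and whether it raises an alarm or commits to a final value. Unless stated otherwise, the protocol may depend on the graph and on the family $\F$ below. In the \emph{full-information protocol}, every agent sends its entire view in every round.

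\section{Problem Formulation}

\subsection{Cyber Attacks on Communication Links}
Let $\F$ be a nonempty family of subsets of $\mathcal{E}$ that is closed under taking subsets. In round $t$, the adversary selects $F(t)\in\F$ and replaces the messages on these links arbitrarily. All other messages are delivered exactly. The attack is \emph{fixed} if $F(t)$ is constant. A \emph{switching} attack has no such restriction. An execution is \emph{attack-free} if no message is altered. The main example is the \emph{$f$-total} family $\F=\{F:|F|\le f\}$ for an integer $f\ge 0$.

\begin{assumption}\label{as:adv}
All agents follow the protocol, and they are not told $F(t)$. The adversary knows the protocol, all of its parameters, and all views. In particular, the agents share no secret keys.
\end{assumption}

\subsection{Objectives}
\begin{definition}
A set of agents reaches a \emph{valid consensus} if their values converge to a common limit in $[\min_{j\in\V}\xi_j,\max_{j\in\V}\xi_j]$.
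\end{definition}

Alarms are never permitted in attack-free executions. Subject to this, we ask when some protocol guarantees each of the following for all inputs and all attacks.
\begin{itemize}
\item[G1.] If no agent ever raises an alarm, then all agents reach a valid consensus.
\item[G2.] The agents that never raise an alarm reach a valid consensus.
\item[G3.] All agents reach a valid consensus.
\item[G4.] Every agent commits irrevocably to a value after finitely many rounds, and these values form a valid consensus.
\end{itemize}
Goal G1 excludes harmful attacks that are undetectable by the entire network, which is the concern of \cite{source}. Goal G2 excludes harmful attacks that are undetectable by their victims.

\section{Undetectable Cyber Attacks on Arbitrary Protocols}

\subsection{Quasi-Covert Pairs}
\begin{definition}\label{def:pair}
Two disjoint nonempty sets $L,R\subseteq\V$ form a \emph{quasi-covert pair} if there exist $F,F_L,F_R\in\F$ such that
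\[
\delta(L)\subseteq F\cup F_L,\qquad \delta(R)\subseteq F\cup F_R .
\]
An agent is a \emph{secure root} if it belongs to every nonempty set $S$ for which $\delta(S)\subseteq F\cup F'$ with $F,F'\in\F$.
\end{definition}

Given such a pair, the adversary attacks $F$ and shows each of $L$ and $R$ a simulated copy of the rest of the network. The victims may notice inconsistencies, but $L$ can attribute them to $F_L$ and $R$ can attribute them to $F_R$. The next lemma makes this precise. It combines the simulation of \cite{source} with the scenario argument of \cite{FLM}.

\begin{lem}\label{lem:splice}
Let $\Gamma,\Gamma_1,\Gamma_2$ be configurations after the same round, let $S_1,S_2$ be disjoint and possibly empty, and let $F,F_1,F_2\in\F$. Suppose that, for $k=1,2$, $\Gamma_k$ agrees with $\Gamma$ on $S_k$ and $\delta(S_k)\subseteq F\cup F_k$. Then, for any protocol, $\Gamma,\Gamma_1,\Gamma_2$ can be continued under attacks on $F,F_1,F_2$, respectively, so that the agents in $S_k$ always have the same views in the continuations of $\Gamma$ and $\Gamma_k$.
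\end{lem}

\begin{proof}
Construct the three runs together, round by round. On a link in $\delta(S_k)\cap F$, deliver in the run of $\Gamma$ the message sent in the run of $\Gamma_k$. On a link in $\delta(S_k)\setminus F\subseteq F_k$, deliver in the run of $\Gamma_k$ the message sent in the run of $\Gamma$. Alter nothing else. These rules do not conflict, because $\delta(S_1)\cap\delta(S_2)=\emptyset$. The links entering $S_k$ then deliver the same messages in the two runs. By induction, so do the links inside $S_k$.
\end{proof}

Conversely, an adversary can keep an agent ignorant for a long time only by covering a cut in this way.

\begin{lem}\label{lem:shrink}
Consider two executions of the full-information protocol with attack sets $F(t)$ and $F'(t)$. Let $S(t)$ be the set of agents that have the same view in both after round $t$. Then $S(t)\subseteq S(t-1)$, and equality implies $\delta(S(t))\subseteq F(t)\cup F'(t)$.
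\end{lem}

\begin{proof}
A view determines all earlier views of the same agent, which gives the inclusion. Suppose that equality holds and let $(j,i)\in\delta(S(t))$. In round $t$, agent $j$ sends different messages in the two executions, while agent $i$ receives the same message. Hence, the link is attacked in at least one of them.
\end{proof}

\begin{lem}\label{lem:interval}
Suppose that there is no quasi-covert pair. Under any switching attack, each agent $i$ can obtain in $N-1$ rounds two numbers $a_i,b_i$ such that
\begin{gather}
\min_j\xi_j\le a_i\le\xi_i\le b_i\le\max_j\xi_j,\label{e:safe}\\
a_j\le b_i\quad\text{for all } i,j\in\V.\label{e:meet}
\end{gather}
\end{lem}

\begin{proof}
Run the full-information protocol. Let $\Xi_i$ be the set of input vectors that produce the actual view of agent $i$ after round $N-1$ under some switching attack. Define
\[
a_i=\sup_{\xi'\in\Xi_i}\min_k\xi'_k,\qquad b_i=\inf_{\xi'\in\Xi_i}\max_k\xi'_k .
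\]
The true input belongs to $\Xi_i$, and every $\xi'\in\Xi_i$ has $\xi'_i=\xi_i$. This gives \eqref{e:safe}.

Suppose that $b_i<a_j$. Then there exist $\xi'\in\Xi_i$ and $\xi''\in\Xi_j$ with $\max_k\xi'_k<\min_k\xi''_k$. Compare the actual execution with the executions that witness these two memberships, and let $L(t)\ni i$ and $R(t)\ni j$ be the corresponding sets of Lemma~\ref{lem:shrink}. No input is an entry of both $\xi'$ and $\xi''$, so $L(0)\cap R(0)=\emptyset$.

The $N$ numbers $|L(t)|+|R(t)|$, $0\le t\le N-1$, are therefore nonincreasing and lie in $\{2,\dots,N\}$. Hence, there is a round $t$ in which neither set changes. By Lemma~\ref{lem:shrink}, $L(t)$ and $R(t)$ form a quasi-covert pair, where $F$ is the actual attack set of that round. This contradiction proves \eqref{e:meet}.
\end{proof}

\subsection{Necessary and Sufficient Conditions}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:tree} and \ref{as:adv}, the following hold.
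\begin{enumerate}
\item G1 is attainable if and only if no set $S$ with $\emptyset\ne S\ne\V$ has $\delta(S)\cup\delta(\V\setminus S)\in\F$.
\item G2 is attainable if and only if no two disjoint nonempty sets $L,R$ have $\delta(L)\in\F$ and $\delta(R)\in\F$.
\item G3 is attainable if and only if there is no quasi-covert pair. In that case, the spread $\max_iv_i-\min_iv_i$ can be halved every $N-1$ rounds.
\item G4 is attainable against fixed attacks if and only if there is no quasi-covert pair. It is attainable against switching attacks if and only if there is a secure root.
\end{enumerate}
Items 1)--3) hold both for fixed and for switching attacks.
\end{theorem}

\begin{proof}
In items 1)--3), necessity is proved for fixed attacks and sufficiency for switching attacks. Where a number is expected, any other message is read as $0$.

\emph{Item 3).} Let $L,R$ be a quasi-covert pair. Apply Lemma~\ref{lem:splice} with $S_1=L$ and $S_2=R$, where $\Gamma$ has inputs $0$ on $L$ and $1$ elsewhere, $\Gamma_1$ has all inputs $0$, and $\Gamma_2$ has all inputs $1$. Validity forces the limits $0$ and $1$ in the runs of $\Gamma_1$ and $\Gamma_2$. In the run of $\Gamma$, the values therefore tend to $0$ on $L$ and to $1$ on $R$, and G3 fails.

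If there is no such pair, start from $v_i=\xi_i$, apply Lemma~\ref{lem:interval} to the current values, set $v_i=(a_i+b_i)/2$, and repeat. This is the midpoint rule used for fault-free dynamic networks in \cite{CFN}. By \eqref{e:safe}, the interval spanned by the values never grows. By \eqref{e:meet},
\[
\tfrac12(a_j+b_j)-\tfrac12(a_i+b_i)\le\tfrac12(b_j-a_i),
\]
so its length is at least halved. This gives G3.

\emph{Item 1).} If such a set $S$ exists, repeat the above attack with $L=S$, $R=\V\setminus S$, $F=\delta(L)\cup\delta(R)$, and $F_L=F_R=\emptyset$. Every agent has the view of an attack-free execution, so there is no alarm, but the limits differ.

Otherwise, a root keeps its input as its value and passes it down a spanning tree in $N-1$ rounds. Every other agent adopts the number that it receives. In round $N$, all agents send their values, and an agent raises an alarm if it receives a value different from its own. By hypothesis, the links outside $F(N)$ connect $\V$ when directions are ignored. If there is no alarm, all values therefore equal the input of the root.

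\emph{Item 2).} Call a nonempty set $S$ \emph{isolable} if $\delta(S)\in\F$. Let $L,R$ be disjoint and isolable. Let $c$ be the limit in the attack-free execution with inputs $0$ on $L$ and $1$ elsewhere. By Lemma~\ref{lem:splice}, when all inputs are $0$, an attack on $\delta(L)$ can give $L$ the views of that execution. These agents raise no alarm, so G2 requires $c=0$. The same argument for $R$ requires $c=1$, which is a contradiction.

Now suppose that any two isolable sets intersect. The set $V_\text{r}$ is isolable. If $S$ is isolable, then so is $S\cap V_\text{r}$, because it is nonempty and $\delta(S\cap V_\text{r})\subseteq\delta(S)$. Define
\[
\phi(\xi)=\max_{S\subseteq V_\text{r}\ \text{isolable}}\ \min_{k\in S}\xi_k .
\]
This function depends only on the inputs of the roots. For every isolable $S$, it satisfies
\begin{equation}\label{e:phi}
\min_{k\in S}\xi_k\le\phi(\xi)\le\max_{k\in S}\xi_k .
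\end{equation}
The first inequality follows by considering $S\cap V_\text{r}$, and the second holds because $S$ meets the maximizing set.

Run the full-information protocol for $3N$ rounds. If the view of agent $i$ occurs in an attack-free execution, the agent selects such an execution, with inputs $\xi^i$, and adopts $\phi(\xi^i)$. Otherwise, it raises an alarm.

Let $i,j$ be agents without an alarm, possibly equal. Let $S_i(t)\ni i$ and $S_j(t)\ni j$ be the sets of Lemma~\ref{lem:shrink} that compare the actual execution with the selected ones. The sum of their sizes is nonincreasing and lies in $\{2,\dots,2N\}$. Hence, neither set changes in some round $t$ with $N<t\le3N$. Both are then isolable, so they share an agent. In an attack-free execution, the view of that agent after round $t$ contains the inputs of all roots. Thus, $\xi^i$ and $\xi^j$ agree on $V_\text{r}$, and $\phi(\xi^i)=\phi(\xi^j)$. Finally, $\xi^i$ agrees with the true input on $S_i(t)$, so \eqref{e:phi} gives validity.

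\emph{Item 4), fixed attacks.} Necessity follows from item 3). For sufficiency, we use a rotating coordinator \cite{BGP}, with one phase for each $F\in\F$ as in \cite{TV12}. The graph $\mathcal{G}-F$ has a spanning tree, since two of its source components would form a quasi-covert pair. Fix such a tree and let $r$ be its root.

In the phase of $F$, apply Lemma~\ref{lem:interval} to the current values to obtain $a_i,b_i$. Apply it again, to the numbers $a_i$, to obtain $a'_i,b'_i$. By \eqref{e:safe} and \eqref{e:meet}, for every $i$,
\[
\min_jv_j\le a'_i\le b'_r\le\max_ja_j\le b_i\le\max_jv_j .
\]
The number $b'_r$ is now relayed down the tree in $N-1$ rounds. The root adopts it, and every other agent adopts the point of $[a'_i,b_i]$ nearest to the number received. No phase enlarges the interval spanned by the values. In the phase of the true attack set, every agent adopts $b'_r$. The agents commit after the last phase.

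\emph{Item 4), switching attacks.} Let $r$ be a secure root, and run the full-information protocol for $N$ rounds. Suppose that two executions give agent $i$ the same view. The sets $S(0),\dots,S(N)$ of Lemma~\ref{lem:shrink} are nonempty, so $S(t)=S(t-1)$ for some $t$. Then $r\in S(t)\subseteq S(0)$. The view of every agent therefore determines $\xi_r$, and all agents commit to it.

For necessity, we use the bivalence method \cite{FLP,SW,GP}. Suppose that a protocol attains G4 and that there is no secure root. Call a reachable configuration \emph{univalent} if all of its continuations have the same final value.

Two univalent configurations after the same round that differ only at one agent $i$ have the same final value. Indeed, since $i$ is not a secure root, some nonempty $S\not\ni i$ has $\delta(S)\subseteq F\cup F'$ with $F,F'\in\F$. Lemma~\ref{lem:splice} gives continuations that $S$ cannot distinguish, and they are admissible because the attack may switch.

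Changing the inputs from all $0$ to all $1$, one agent at a time, now shows that some initial configuration is not univalent. Next, let $\Gamma$ be any reachable configuration that is not univalent. Each successor of $\Gamma$ can be turned into the successor with no altered message by restoring one message at a time. Each step changes one view and keeps the attack set in $\F$. If all successors were univalent, they would therefore have the same final value, and $\Gamma$ would be univalent.

Consequently, there is an infinite execution with no univalent configuration. No agent ever commits in it, since a commitment makes the configuration univalent. This contradicts G4.
\end{proof}

\begin{corollary}\label{cor:f}
For the $f$-total family, disjoint nonempty sets $L,R$ form a quasi-covert pair if and only if
\begin{equation}\label{e:cut}
d(L)\le2f,\quad d(R)\le2f,\quad d(L)+d(R)\le3f .
\end{equation}
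An agent is a secure root if and only if it has $2f+1$ link-disjoint paths to every other agent. If $\mathcal{G}$ is bidirectional with edge connectivity $\lambda\ge1$, then for $k=1,2,3,4$ the goal G$k$ is attainable against switching attacks if and only if $f<2\lambda/k$.
\end{corollary}

\begin{proof}
Since $\delta(L)$ and $\delta(R)$ are disjoint, Definition~\ref{def:pair} amounts to $\max\{d(L)-f,0\}+\max\{d(R)-f,0\}\le f$, which is \eqref{e:cut}. The second claim is Menger's theorem. In the bidirectional case, every nonempty proper subset has $d(S)\ge\lambda$, with equality for both sides of a minimum cut. Substituting this into Theorem~\ref{th:main} gives the last claim.
\end{proof}

\begin{remark}
Other families give other conditions. Suppose that the adversary holds all incoming links of the attacked agents, as in \cite{source}, and that at most $f$ agents are attacked. Then \eqref{e:cut} applies with $d(S)$ replaced by the number of agents in $S$ that have a neighbor outside $S$. If the adversary may attack $f$ incoming links of every agent, the condition for G3 is $(2f+1)$-robustness in the sense of \cite{LZKS}. If the two directions of a bidirectional edge are counted as one attack, the condition for G3 is $\lambda>2f$.
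\end{remark}

\subsection{Verification of the Condition}
The sum $d(L)+d(R)$ can be minimized in polynomial time \cite{BP}, but \eqref{e:cut} constrains three quantities at once. We separate the two sets by a tree packing, in the spirit of \cite{Karger}.

\begin{theorem}\label{th:test}
Given $\mathcal{G}$ and $f$, one can decide in time polynomial in $N$ whether disjoint nonempty sets satisfying \eqref{e:cut} exist.
\end{theorem}

\begin{proof}
If $f\ge N$, any two singletons satisfy \eqref{e:cut}, so let $f<N$. Apply Lemma~\ref{lem:frank} with $k=f+1$. If the trees do not exist, some disjoint nonempty sets have $\sum_a d(S_a)<(f+1)(q-1)$. At least two of them then have $d(S_a)\le f$, and the answer is positive.

Otherwise, take each of the $f+1$ trees and delete at most two of its links in every possible way. For every union $P\ne\emptyset,\V$ of the resulting pieces, use maximum flows to find a nonempty subset of $P$ that minimizes $d$. Do the same for $\V\setminus P$, and test \eqref{e:cut} for the two minimizers. There are $O(N^3)$ such sets $P$.

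Suppose that some $L,R$ satisfy \eqref{e:cut}. Since $3f<3(f+1)$, one of the trees contains at most two links of $\delta(L)\cup\delta(R)$. Delete these links. No remaining tree link enters $L$, so every piece that meets $L$ has its top vertex in $L$. The same holds for $R$, and hence no piece meets both sets. Let $P$ be the union of the pieces that meet $L$. Then $L\subseteq P$ and $R\subseteq\V\setminus P$, so the test succeeds for this $P$.
\end{proof}

\section{Rank-Based Detection and Consensus Methodology}
The consensus protocol in Theorem~\ref{th:main} uses the whole graph and messages of exponential size. This section removes both requirements for G3 under $f$-total switching attacks.

\subsection{Detector Module}
Let $P\subseteq\V$, and suppose that each agent knows only whether it belongs to $P$. The detector checks whether the evidence that $P$ is nonempty exceeds what the adversary could have forged. As in network error correction \cite{KK}, evidence is measured by dimension. Define
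\[
T=3N^2,\qquad m=N^3T^2,\qquad D=NTm,
\]
and let $\mathbb{K}$ be the smallest prime field with more than $D$ elements. A \emph{timed link} is a triple $(j,i,t)$ with $(j,i)\in\mathcal{E}$ and $1\le t\le T$. The points $\alpha_{jit}=tN^2+(i-1)N+j$ assigned to the timed links are distinct in $\mathbb{K}$.

The detector state $z_i(t)$ is a vector of $D$ polynomials over $\mathbb{K}$, each of degree less than $D$. Equivalently, it is a polynomial with \emph{coefficient vectors} in $\mathbb{K}^D$. In round $t$, every agent $j$ broadcasts $z_j(t-1)$. Let $\tilde z_{ji}(t)$ be what agent $i$ receives from $j$, where a missing or malformed message is read as $0$.

An agent $i\in P$ keeps $z_i(t)=[1,X,\dots,X^{D-1}]^\top$ for all $t\ge0$. An agent $i\notin P$ starts from $z_i(0)=0$. In round $t$, it takes the unique vector with entries of degree less than $d_im$ such that
\begin{equation}\label{e:det}
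z_i(t)\equiv\tilde z_{ji}(t)\pmod{(X-\alpha_{jit})^m},\quad j\in\mathcal{N}_i .
\end{equation}
This vector exists by the Chinese remainder theorem, and it is $0$ if $d_i=0$. Let $U_i\subseteq\mathbb{K}^D$ be the span of all coefficient vectors of $z_i(1),\dots,z_i(T)$.

\begin{definition}
The residual of agent $i$ is $res_i=\dim U_i$. The agent \emph{confirms} $P$ if $i\in P$ or $res_i>fTm$.
\end{definition}

The next lemma shows that the residual grows with the minimum cut. Its proof follows the Wronskian method of \cite{GK,CZ}, which has recently been applied to bipartite matching \cite{CGGRT,KS} and to approximate representations of gammoids \cite{KoKu}. We give a direct proof for the local recursion \eqref{e:det}.

\begin{lem}\label{lem:rank}
Suppose that there are $k\ge1$ link-disjoint paths from $P$ to an agent $u\notin P$. In the attack-free execution, $res_u\ge(kT-N^2)m$.
\end{lem}

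\begin{proof}
Let $c\in\mathbb{K}^D$ be nonzero and satisfy $c^\top U_u=0$. Define $g=c^\top[1,X,\dots,X^{D-1}]^\top\ne0$ and $g_i(t)=c^\top z_i(t)$. Then $g_i(t)=g$ for $i\in P$, and $g_u(t)=0$ for all $t$. By \eqref{e:det}, for every timed link with $i\notin P$,
\begin{equation}\label{e:div}
(X-\alpha_{jit})^m\ \text{ divides }\ g_i(t)-g_j(t-1).
\end{equation}
We find two disjoint collections of timed links on which this difference is nonzero.

The $k$ paths may be taken to be simple and to meet $P$ only at their first vertices. A path of length $\ell$ can be traversed in consecutive rounds in $T-\ell+1$ ways. This gives $\Phi\ge kT-N(N-1)$ timed paths, no two of which share a timed link. Along each of them, the polynomial is $g\ne0$ at the start and $0$ at the end. Hence, each contains a timed link with $g_j(t-1)\ne0$ and $g_i(t)=0$. One such link from each timed path forms the first collection.

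Next, list $g$, followed by the polynomials $g_i(t)$ with $i\notin P$ and $1\le t\le T$, in order of increasing $t$. Keep a polynomial if it is not in the span of the earlier ones. The kept polynomials form a basis of the span of the list, and their number $w$ is at most $NT$. If $g_i(t)$ is kept, then $g_i(t)\ne g_j(t-1)$ for every $j\in\mathcal{N}_i$, because $g_j(t-1)$ is zero or was listed earlier. The corresponding timed links form the second collection. Let $\Delta$ be their number. They are not in the first collection, since $g_i(t)\ne0$.

A kept $g_i(t)$ contributes $d_i$ to $\Delta$ and has degree less than $d_im$. The degrees of the basis therefore sum to at most $\deg g+\Delta m$. By \eqref{e:div} and Lemma~\ref{lem:wr},
\[
(\Phi+\Delta)(m-NT)\le\deg g+\Delta m .
\]
There are at most $N^2T$ timed links, so $(\Phi+\Delta)NT\le m$. Consequently,
\[
\deg g\ge(\Phi-1)m\ge(kT-N^2)m .
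\]
Since $k<N$, we have $(kT-N^2)m\le D$. We have shown that no nonzero vector supported on the first $(kT-N^2)m$ coordinates annihilates $U_u$. This proves the lemma.
\end{proof}

\begin{lem}\label{lem:confirm}
Under any $f$-total switching attack, the following hold.
\begin{enumerate}
\item If $P=\emptyset$, no agent confirms $P$. This remains true if some agents do not take part and stay silent.
\item Suppose that there is no quasi-covert pair, and that all agents run the detectors for $P$ and for $\V\setminus P$ during the same $T$ rounds. Then all agents confirm $P$, or all agents confirm $\V\setminus P$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the detector for $P$, and let $q$ be the number of attacked timed links that end outside $P$. Messages sent to agents in $P$ are ignored. On each of these $q$ links, the difference between the received and the sent vector, reduced modulo $(X-\alpha_{jit})^m$, has at most $m$ coefficient vectors. Let $Z$ be the span of all of them, so that $\dim Z\le qm$.

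The update \eqref{e:det} applies the same $\mathbb{K}$-linear map to each of the $D$ entries. Hence, it only forms linear combinations of coefficient vectors. Let the superscript $0$ denote the attack-free execution. By induction on $t$, all coefficient vectors of $z_i(t)-z^0_i(t)$ lie in $Z$. Thus, $U_i+Z=U_i^0+Z$, and
\begin{equation}\label{e:pert}
|res_i-res^0_i|\le qm .
\end{equation}
If $P=\emptyset$, all attack-free states are zero, where a silent agent is treated as having state zero. Since $q\le fT$, item 1) follows.

For item 2), suppose that an agent $u$ does not confirm $P$ and that an agent $u'$ does not confirm $\V\setminus P$. Then $u\notin P$ and $u'\in P$. By Menger's theorem, there is a set $R$ with $u\in R\subseteq\V\setminus P$ such that $d(R)$ link-disjoint paths lead from $P$ to $u$. Lemma~\ref{lem:rank} and \eqref{e:pert} give $fT\ge d(R)T-N^2-q$, which also holds if $d(R)=0$. The same argument for the other detector gives a nonempty set $L\subseteq P$. Hence,
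\[
d(R)\le f+\frac qT+\frac13,\qquad d(L)\le f+\frac{q'}T+\frac13,
\]
where $q'$ counts the attacked timed links that end in $P$.

Both detectors use the same rounds, and no timed link is counted twice. Therefore, $q+q'\le fT$. Since $d(L)$ and $d(R)$ are integers, they satisfy \eqref{e:cut}, which is a contradiction.
\end{proof}

\subsection{Consensus Protocol}
The protocol starts from $v_i=\xi_i$ and proceeds in stages $s=1,2,\dots$ of $T$ rounds each. For $\theta\in\mathbb{R}$, let $P_\theta=\{j:v_j\ge\theta\}$, with the values taken at the start of the stage. In stage $s$, agent $i$ does the following.
\begin{enumerate}
\item It forms the set $\Theta_i$ of all $\theta$ such that $\theta\in2^\ell\mathbb{Z}$ and $|\theta-v_i|\le4\cdot2^\ell$ for some integer $\ell$ with $|\ell|\le s$.
\item For all $\theta\in\Theta_i$ in parallel, it runs the detectors for $P_\theta$ and $\V\setminus P_\theta$, and tags their states accordingly. It is silent in all other detectors.
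\item It computes
\begin{align*}
a_i&=\min(\{v_i\}\cup\{\theta\in\Theta_i: i\text{ confirms }\V\setminus P_\theta\}),\\
b_i&=\max(\{v_i\}\cup\{\theta\in\Theta_i: i\text{ confirms }P_\theta\}),
\end{align*}
and replaces $v_i$ by $(a_i+b_i)/2$.
\end{enumerate}
The agent needs only $N$, $f$, and its own and its neighbors' labels.

\begin{theorem}\label{th:protocol}
Suppose that no disjoint nonempty sets satisfy \eqref{e:cut}, and let $W_1=\max_i\xi_i-\min_i\xi_i$. Under every $f$-total switching attack, the above protocol keeps all values in $[\min_i\xi_i,\max_i\xi_i]$ and reaches a valid consensus. For $0<\varepsilon<1$, the spread is at most $\varepsilon$ after $O(N^2\log((2+W_1)/\varepsilon))$ rounds. The number of bits in a message sent in stage $s$ is polynomial in $N$, $s$, and $\log(2+\max_i|\xi_i|)$. For rational inputs, all local computations take polynomial time.
\end{theorem}

\begin{proof}
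Let $[\underline v,\overline v]$ be the interval spanned by the values at the start of stage $s$, and let $W_s=\overline v-\underline v$. If $\theta>\overline v$, then $P_\theta$ is empty. If $\theta<\underline v$, then its complement is empty. Item 1) of Lemma~\ref{lem:confirm} therefore gives $\underline v\le a_i\le b_i\le\overline v$, so the interval never grows.

Suppose that $6\cdot2^{-s}\le W_s\le3\cdot2^s$. Choose the integer $\ell$ with $W_s/6<2^\ell\le W_s/3$. Then $|\ell|\le s$, and the closed middle third of $[\underline v,\overline v]$ contains some $\theta\in2^\ell\mathbb{Z}$. For every $i$, we have $|\theta-v_i|\le2W_s/3<4\cdot2^\ell$. Hence, all agents take part in both detectors for $\theta$.

By item 2) of Lemma~\ref{lem:confirm}, either $b_i\ge\theta$ for all $i$, or $a_i\le\theta$ for all $i$. In the first case, all new values are at least $\underline v+W_s/6$. In the second case, all are at most $\overline v-W_s/6$. Thus, $W_{s+1}\le\frac56W_s$.

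Let $s_0\ge1$ be the least integer with $W_1\le3\cdot2^{s_0}$. For $s\ge s_0$, we have shown that $W_{s+1}\le\max\{\frac56W_s,\,6\cdot2^{-s}\}$. By induction,
\begin{equation}\label{e:rate}
W_s\le\max\{W_1,12\}\,(5/6)^{s-s_0},\qquad s\ge s_0 .
\end{equation}
This gives convergence and the bound on the number of rounds.

Finally, $|\Theta_i|\le9(2s+1)$, and each threshold has $O(s+\log(2+\max_j|\xi_j|))$ bits. A detector state has $D^2$ entries in a field of size at most $2D$. Both the interpolation and the rank computation take polynomial time. The binary length of a rational $v_i$ grows at most linearly with $s$.
\end{proof}

\subsection{Agents with Linear Dynamics}\label{s:lti}
As in \cite{source}, consider controllable and observable agents
\begin{equation}\label{e:lti}
\dot x_i(\tau)=Ax_i(\tau)+Bu_i(\tau),\qquad y_i(\tau)=Cx_i(\tau),
\end{equation}
where $\tau$ denotes continuous time and each round has duration $h$.

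\begin{corollary}\label{cor:lti}
Let Assumptions \ref{as:tree} and \ref{as:adv} hold.
\begin{enumerate}
\item Suppose that there is no quasi-covert pair and that $h$ is sufficiently small. Then there are output feedback controllers for which $x_i(\tau)-e^{A\tau}\xi^*\to0$ exponentially for all $i$, under every switching attack. Here, each coordinate of $\xi^*$ lies between the extreme values of that coordinate among the $x_j(0)$. If bounded local process and sensor disturbances are added, then $\limsup_\tau\|x_i-x_j\|$ is at most a constant times their bound. This constant does not depend on the graph or on the attack.
\item Suppose that there is a quasi-covert pair and that $A$ is not Hurwitz. Then, even against fixed attacks, no design guarantees both that $x_i-x_j\to0$ always and that $x_i-e^{A\tau}x^0\to0$ whenever all agents start from the same state $x^0$.
\end{enumerate}
\end{corollary}

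\begin{proof}
Each agent applies $u_i=0$ on $[0,h]$ and recovers $x_i(0)$ by observability. The agents then run the protocol of Theorem~\ref{th:main}, item 3), on each coordinate. For $f$-total attacks, they may use Theorem~\ref{th:protocol} instead. Their vector values satisfy $\|v_i(\tau)-\xi^*\|=O(e^{-\gamma\tau})$, where $\gamma=\ln2/((N-1)h)$ or, by \eqref{e:rate}, $\gamma=\ln(6/5)/(Th)$. Choose $h$ so that $\gamma$ exceeds the real part of every eigenvalue of $A$.

Let $\hat x_i$ be the state of a stable local Luenberger observer, let $A+BK$ be Hurwitz, and apply $u_i=K(\hat x_i-e^{A\tau}v_i)$. The error $e_i=x_i-e^{A\tau}\xi^*$ satisfies
\[
\dot e_i=(A+BK)e_i+BK(\hat x_i-x_i)+BKe^{A\tau}(\xi^*-v_i).
\]
Both forcing terms decay exponentially, and hence so does $e_i$.

With disturbances, the agents use their estimates of $x_i(0)$ as inputs, and the last term still decays. The disturbances enter only the stable local system that governs $e_i$ and $\hat x_i-x_i$. This gives the stated bound.

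For item 2), choose $x^0$ with $e^{A\tau}x^0\not\to0$. The trajectory of an agent is determined by its initial state and the messages that it receives. Lemma~\ref{lem:splice} therefore applies with initial states as inputs. Using $0$ and $x^0$ in place of $0$ and $1$ in the proof of Theorem~\ref{th:main}, we obtain an execution in which $x_i\to0$ on $L$ and $x_j-e^{A\tau}x^0\to0$ on $R$.
\end{proof}

\section{Case Study}
The six-agent network of \cite{source} has the links $(1,2)$, $(2,1)$, $(1,3)$, $(4,3)$, $(2,4)$, $(6,4)$, $(3,5)$, and $(5,6)$. Let $f=1$. Every link lies on a cycle when directions are ignored, so G1 is attainable. Agents $1$ and $2$ each have a single incoming link, so no protocol attains G2, G3, or G4. If all links are made bidirectional, then $\lambda=2$. The protocol of Theorem~\ref{th:protocol} then reaches a valid consensus even if a different link is attacked in every round. Finite-time consensus becomes possible against a fixed attack, but it remains impossible against a switching attack.

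As a second example, consider the bidirectional hypercube of dimension $10$, for which $\lambda=10$. When it is split into two subcubes, each agent has one incoming link from the other half. This violates the necessary condition of \cite{TV14} already for $f=1$, so the iterative algorithms considered there tolerate no attacked link. By Corollary~\ref{cor:f}, the largest tolerable values of $f$ for G1--G4 under switching attacks are $19$, $9$, $6$, and $4$. For $f\in\{5,6\}$, Lemma~\ref{lem:splice} with $S_1=\{i\}$ shows that no agent $i$ can be guaranteed to learn the input of any other agent. Nevertheless, Theorem~\ref{th:protocol} guarantees a valid consensus.

\section{Conclusion}
Exact graph conditions were obtained for detecting and for defeating link attacks on synchronous deterministic MAS whose design is known to the adversary. Quasi-covert pairs are the only obstruction to asymptotic consensus, whether or not the attacked links change. For $f$-total attacks, the condition can be tested in polynomial time, and one explicit polynomial-time protocol attains it on every digraph. The polynomial bounds on the message size have high degree, so this protocol is not yet practical. Whether the same resilience can be reached with short messages, or over noisy or asynchronous links, remains to be determined.

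\end{document}
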